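\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Capacity of Diamond Networks\\ with a Binary Adder Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is connected by bit-pipes to two relays that share a binary adder multiple access channel. The capacity of this network was determined for all bit-pipe capacities by Saeedi Bidokhti and Kramer. A short, self-contained proof of their theorem is given. The converse follows from a convolution inequality on the binary cube, which is proved by induction on the block length from Minkowski's inequality and the inequality of arithmetic and geometric means. It uses no auxiliary random variable and no form of Mrs.\ Gerber's lemma. A separate short argument shows that the known single-letter upper bound is also tight for this channel.
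\end{abstract}

\section{Introduction}

In a diamond network \cite{Schein}, a message reaches its destination through two parallel relays. We consider the version in which each relay is fed by its own bit-pipe and the relays transmit over a multiple access channel (MAC). Dependent relay signals can carry more information across the MAC, but describing them uses the bit-pipes inefficiently. A converse must quantify this loss, which the cut-set bound does not see.

Traskov and Kramer \cite{TK} gave achievable rates for this model. For the Gaussian MAC, Kang and Liu \cite{KL} improved on the cut-set bound with an auxiliary channel of the kind introduced by Ozarow \cite{Ozarow}. Saeedi Bidokhti and Kramer \cite{SK14,SK} extended the method to discrete MACs and obtained a max-min-max bound that is related to dependence balance \cite{HW,GK}. For the binary adder MAC they showed that this bound is tight for all bit-pipe capacities \cite[Theorem~8]{SK}.

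That capacity theorem is the subject of this paper; the results of \cite{SK} on other MACs are not revisited. The only earlier proof known to us has three stages. The max-min-max bound is derived first. It is then evaluated by means of a two-variable generalization \cite[Lemma~3]{SK} of Mrs.\ Gerber's lemma \cite{WZ}, which rests on a Hessian computation whose last step, in the arXiv version, is checked from a plot. Finally, the resulting expression is maximized by a piecewise analysis of derivatives.

We replace the three stages by one inequality for convolutions on $\{0,1\}^n$ (Lemma~\ref{lem:conv}). In terms of R\'enyi entropy, this inequality was conjectured by Ajjanagadde and Polyanskiy \cite{AP} in their study of the adder MAC with independent inputs; we have not found it proved in the literature. Induction on the dimension with Minkowski's inequality is a standard way to treat convolutions on the cube, see \cite[Lemma~2.1]{BIMP}. For exponents below one it is used there to obtain \emph{lower} bounds. We need an \emph{upper} bound, and we get it by applying the induction hypothesis to the three products of Karatsuba multiplication \cite{KO}.

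Section~\ref{sec:prel} gives the model and the theorem. Sections~\ref{sec:low} and~\ref{sec:up} contain the complete proof of the capacity formula. The statement in \cite{SK} also asserts that the single-letter bounds of that paper meet. Section~\ref{sec:single} proves this by choosing a different auxiliary channel.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation}

Information is measured in bits, $h_2$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. We write DSBS$(p)$ for the law of two uniform bits that differ with probability $p$. Vectors are added over the integers, and $\mathcal{A}_1+\mathcal{A}_2=\{a_1+a_2: a_1\in\mathcal{A}_1,\ a_2\in\mathcal{A}_2\}$.

For non-negative, finitely supported functions on $\mathbb{Z}^n$ and $0<\lambda\le 1$, let
\begin{align*}
(f*g)(y)=\sum_{x_1+x_2=y}f(x_1)g(x_2),\qquad
\|f\|_\lambda=\Big(\sum_x f(x)^\lambda\Big)^{1/\lambda}.
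\end{align*}
In this range of $\lambda$, Minkowski's inequality reads
\begin{align}
\|f\|_\lambda+\|g\|_\lambda\le\|f+g\|_\lambda.\label{eq:mink}
\end{align}
Indeed, for non-zero $f$ and $g$, the function $(f+g)/(\|f\|_\lambda+\|g\|_\lambda)$ is a convex combination of $f/\|f\|_\lambda$ and $g/\|g\|_\lambda$. By concavity of $z\mapsto z^\lambda$, its $\lambda$-th powers sum to at least one.

\subsection{Model}

The message $W$ is uniform on a set of at least $2^{nR}$ elements. For $i=1,2$, relay $i$ receives a description $V_i^n$ of $W$ with $H(V_i^n)\le nC_i$, and it transmits a function $X_i^n\in\{0,1\}^n$ of $V_i^n$. The sink estimates $W$ from
\[
Y^n=X_1^n+X_2^n\in\{0,1,2\}^n.
\]
The capacity $C^\diamond$ is the supremum of the rates $R$ for which the error probability can be made to vanish as $n\to\infty$. We label the relays so that $C_1\le C_2$.

\begin{theorem}[Saeedi Bidokhti and Kramer \cite{SK}]
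\label{thm:cap}
For the binary adder MAC and all $0\le C_1\le C_2$, we have $C^\diamond=R^\star$, where
\begin{align}
R^\star=\max_{0\le p\le\frac12}r(p),\qquad
r(p)=\min\left\{\begin{array}{l}
C_1+C_2-1+h_2(p),\\
C_1+h_2(p),\\
h_2(p)+1-p
\end{array}\right\}.\label{eq:cap}
\end{align}
\end{theorem}

Put $c_i=\min(C_i,1)$ and $s=c_1+c_2$. Then $s-1=\min\{C_1+C_2-1,\,C_1,\,1\}$, and therefore
\begin{align}
r(p)=h_2(p)+\min\{s-1,\,1-p\}.\label{eq:r}
\end{align}
Theorem~\ref{thm:cap} is the combination of Propositions~\ref{prop:low} and~\ref{prop:up} below.

\section{Lower Bound}
\label{sec:low}

Achievability is due to \cite{TK}. For completeness we give a direct proof, which specializes the second-moment argument of El Gamal and van der Meulen \cite{EM} to the adder.

\begin{proposition}
\label{prop:low}
We have $C^\diamond\ge R^\star$.
\end{proposition}

\begin{proof}
\emph{Codebooks.} Choose $\mathcal{A}_1,\mathcal{A}_2\subseteq\{0,1\}^n$ independently, with $\mathcal{A}_i$ uniform among the subsets of size $2^{\lfloor nc_i\rfloor}$. Let $\alpha_i=2^{-n}|\mathcal{A}_i|$.

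\emph{Encoding and decoding.} The messages are the elements of $\mathcal{A}_1+\mathcal{A}_2$. To send $y$, the source writes $y=a_1+a_2$ with $a_i\in\mathcal{A}_i$ and gives relay $i$ the index of $a_i$, which takes at most $nC_i$ bits. Relay $i$ transmits $a_i$, and the sink receives $y$ without error.

\emph{Rate.} Fix $0\le p\le\frac12$ and let $d=\lfloor np\rfloor$. A word $y\in\{0,1,2\}^n$ with exactly $d$ ones is a sum of two binary words in $2^d$ ways, and any two of these ways differ in both summands. Let $N$ count those that lie in $\mathcal{A}_1\times\mathcal{A}_2$. Its mean is $\mu=2^d\alpha_1\alpha_2$. Two given distinct words both lie in $\mathcal{A}_i$ with probability at most $\alpha_i^2$, so $\mathbb{E}[N^2]\le\mu+\mu^2$. By the Cauchy--Schwarz inequality,
\[
\Pr(N>0)\ge\frac{\mu^2}{\mu+\mu^2}\ge\frac12\min\{\mu,1\}.
\]
There are $\binom nd2^{n-d}$ such words $y$. Hence some pair of codebooks satisfies
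\[
|\mathcal{A}_1+\mathcal{A}_2|\ge\frac12\binom nd\min\{2^n\alpha_1\alpha_2,\,2^{n-d}\}=2^{nr(p)-o(n)},
\]
where the last step uses \eqref{eq:r}.
\end{proof}

\section{An Upper Bound}
\label{sec:up}

For $0\le\lambda\le1$, define
\begin{align}
K=\frac{2+2^\lambda}{4^\lambda},\qquad t=2^{\lambda-1},\qquad p_\lambda=\frac{2^\lambda}{2+2^\lambda}.\label{eq:par}
\end{align}
Since $1\ge t\ge e^{\lambda-1}\ge\lambda$, we have
\begin{align}
\lambda(2-t)\le\lambda(2-\lambda)\le1.\label{eq:t}
\end{align}

\begin{lemma}
\label{lem:conv}
For $0<\lambda\le1$, $n\ge0$ and all $f,g:\{0,1\}^n\to[0,\infty)$, we have
\begin{align}
\sum_y(f*g)(y)^\lambda\le K^n\big(\|f\|_1\|g\|_1\big)^\lambda.\label{eq:conv}
\end{align}
\end{lemma}

\begin{remark}
Constant functions give equality. So for $0<\lambda<1$, the order-$\lambda$ R\'enyi entropy of a sum of two independent binary vectors is largest when both are uniform. This is the form conjectured in \cite{AP}.
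\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
We use induction on $n$. For $n=0$ the two sides are equal. Let $n\ge1$. By homogeneity we may assume that $\|f\|_1=\|g\|_1=2$.

Fixing the last coordinate splits $f$ into functions $f_0,f_1$ on $\{0,1\}^{n-1}$, with total masses $a$ and $2-a$, say. It splits $g$ into $g_0,g_1$, with masses $b$ and $2-b$, and it splits $f*g$ into
\[
F_0=f_0*g_0,\qquad F_1=f_0*g_1+f_1*g_0,\qquad F_2=f_1*g_1.
\]
With $z_j=K^{-(n-1)/\lambda}\|F_j\|_\lambda$, the claim \eqref{eq:conv} becomes
\begin{align}
z_0^\lambda+z_1^\lambda+z_2^\lambda\le2+2^\lambda.\label{eq:goal}
\end{align}
The induction hypothesis for $F_0$ and for $F_2$ gives
\begin{align}
\sqrt{z_0}+\sqrt{z_2}\le\sqrt{ab}+\sqrt{(2-a)(2-b)}\le\frac{a+b}{2}+\frac{4-a-b}{2}=2.\label{eq:c1}
\end{align}
The middle slice $F_1$ is not given as a single convolution, but $F_0+F_1+F_2=(f_0+f_1)*(g_0+g_1)$ is. So \eqref{eq:mink} and a third use of the induction hypothesis give
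\begin{align}
z_0+z_1+z_2\le K^{-(n-1)/\lambda}\|(f_0+f_1)*(g_0+g_1)\|_\lambda\le4.\label{eq:c2}
\end{align}

Next, every $z\ge0$ satisfies
\begin{align}
z^\lambda&\le1+\lambda t(z-1)+2\lambda(1-t)(\sqrt z-1),\label{eq:amgm}\\
z^\lambda&\le2^\lambda+\lambda t(z-2).\label{eq:tan}
\end{align}
Inequality \eqref{eq:amgm} compares the geometric and arithmetic means of $z,\sqrt z,1$ with the weights $\lambda t$, $2\lambda(1-t)$, $1-\lambda(2-t)$. These weights sum to one, and they are non-negative by $t\le1$ and \eqref{eq:t}. Inequality \eqref{eq:tan} bounds the concave function $z^\lambda$ by its tangent at $z=2$. Apply \eqref{eq:amgm} to $z_0$ and $z_2$, apply \eqref{eq:tan} to $z_1$, and add:
\[
z_0^\lambda+z_1^\lambda+z_2^\lambda\le2+2^\lambda+\lambda t\,(z_0+z_1+z_2-4)+2\lambda(1-t)\,(\sqrt{z_0}+\sqrt{z_2}-2).
\]
The last two terms are non-positive by \eqref{eq:c2} and \eqref{eq:c1}, so \eqref{eq:goal} holds.
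\end{proof}

The relay signals are dependent, so the law of their sum need not be the convolution of their laws. A pointwise comparison is enough to apply the lemma.

\begin{proposition}
\label{prop:up}
We have $C^\diamond\le R^\star$.
\end{proposition}

\begin{proof}
Consider any code, and let $f$, $g$ and $P$ be the probability mass functions of $X_1^n$, $X_2^n$ and $Y^n$. We have $f(X_1^n)g(X_2^n)\le(f*g)(Y^n)$, because the left side is one term of the sum that defines the right side. For $0<\lambda\le1$, it follows that
\begin{align}
H(Y^n)-\lambda H(X_1^n)-\lambda H(X_2^n)
\le\mathbb{E}\left[\log\frac{(f*g)(Y^n)^\lambda}{P(Y^n)}\right]
\stackrel{(a)}{\le}\log\sum_y(f*g)(y)^\lambda
\stackrel{(b)}{\le}n\log K,\label{eq:ent}
\end{align}
where $(a)$ is Jensen's inequality and $(b)$ is Lemma~\ref{lem:conv}. The word $X_i^n$ is binary and is a function of $V_i^n$, so $H(X_i^n)\le nc_i$. If the error probability is $P_e$, then Fano's inequality gives $(1-P_e)nR\le H(Y^n)+1$. We conclude that
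\begin{align}
C^\diamond\le\lambda s+\log K.\label{eq:line}
\end{align}
By continuity, this also holds for $\lambda=0$.

It remains to choose $\lambda$. From \eqref{eq:par} we get $\log(2+2^\lambda)=h_2(p_\lambda)+\lambda p_\lambda+1-p_\lambda$, and hence
\begin{align}
\lambda s+\log K=h_2(p_\lambda)+\lambda(s-1)+(1-\lambda)(1-p_\lambda).\label{eq:avg}
\end{align}
As $\lambda$ runs from $0$ to $1$, the parameter $p_\lambda$ runs from $\frac13$ to $\frac12$. There are three cases.
\begin{itemize}
\item If $s\le\frac32$, take $\lambda=1$. Then $s-1\le1-p_\lambda$.
\item If $s\ge\frac53$, take $\lambda=0$. Then $1-p_\lambda\le s-1$.
\item Otherwise, take $\lambda$ with $p_\lambda=2-s$. Then $s-1=1-p_\lambda$.
\end{itemize}
In each case the weighted average of $s-1$ and $1-p_\lambda$ in \eqref{eq:avg} equals their minimum. By \eqref{eq:r}, the chosen $\lambda$ satisfies
\begin{align}
\lambda s+\log K=r(p_\lambda)\le R^\star.\label{eq:opt}
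\end{align}
Together with \eqref{eq:line}, this proves the proposition and completes the proof of Theorem~\ref{thm:cap}.
\end{proof}

\begin{remark}
Suppose that the entropy constraints are strengthened so that $V_i^n$ takes at most $2^{nC_i}$ values. Then relay $i$ uses a set $\mathcal{A}_i$ of at most $2^{nc_i}$ words. Lemma~\ref{lem:conv} for indicator functions gives $|\mathcal{A}_1+\mathcal{A}_2|\le K^n(|\mathcal{A}_1||\mathcal{A}_2|)^\lambda$, and this extends to $\lambda=0$ by continuity. By \eqref{eq:opt}, the sink can see at most $2^{nC^\diamond}$ different words. In this model the probability of correct decoding is therefore at most $2^{-n(R-C^\diamond)}$ for every $n$.
\end{remark}

\section{The Single-Letter Bounds}
\label{sec:single}

We now show that the single-letter bounds of \cite{SK} meet for the binary adder MAC. Nothing in this section is needed for the capacity formula.

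With a constant auxiliary variable, the lower bound \cite[Theorem~1]{SK} is the maximum over input laws of
\begin{align}
\min\big\{C_1+C_2-I(X_1;X_2),\ C_1+I(X_2;Y|X_1),\ C_2+I(X_1;Y|X_2),\ I(X_1X_2;Y)\big\}.\label{eq:SKlow}
\end{align}
For DSBS$(p)$ inputs, the four mutual informations are $1-h_2(p)$, $h_2(p)$, $h_2(p)$ and $h_2(p)+1-p$. So \eqref{eq:SKlow} equals $r(p)$, and the lower bound reaches $R^\star$. The upper bound \cite[Theorem~3]{SK} is
\begin{align}
\overline R=\max_{P_{X_1X_2}}\ \min_{P_{U|Y}}\ \max_{P_{Q|X_1X_2}}\ \min\left\{\begin{array}{l}
C_1+C_2,\\
C_1+I(X_2;Y|X_1Q),\\
C_2+I(X_1;Y|X_2Q),\\
I(X_1X_2;Y|Q),\\
C_1+C_2-I(X_1;X_2|Q)+I(X_1;X_2|UQ)
\end{array}\right\},\label{eq:SKup}
\end{align}
where $Q-X_1X_2-Y-U$ is a Markov chain. We use \eqref{eq:SKup} only as the definition of $\overline R$.

\begin{proposition}
\label{prop:single}
For the binary adder MAC and all $0\le C_1\le C_2$, we have $\overline R=R^\star$.
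\end{proposition}

\begin{remark}
As in \cite{KL,SK}, we choose $U$ so that the optimal inputs are independent given $U$. The choice in \cite{SK} is binary. Ours is ternary and acts like an erasure, so that convexity of relative entropy suffices.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
For DSBS$(p)$ inputs, any $U$ and a constant $Q$, the inner minimum in \eqref{eq:SKup} is at least \eqref{eq:SKlow}. Hence $\overline R\ge R^\star$. For the reverse inequality, write $\theta=\Pr(Y=1)$.

Suppose first that $C_2>1$, so that the first term of $r$ in \eqref{eq:cap} is redundant. The second and fourth terms of \eqref{eq:SKup} are at most $C_1+h_2(\theta)$ and $h_2(\theta)+1-\theta$. Neither expression decreases when $\theta$ is replaced by $\min(\theta,\frac12)$, and so $\overline R\le R^\star$.

Suppose now that $C_2\le1$, so that $s=C_1+C_2$, and take $\lambda$ as in \eqref{eq:opt}. Using an independent coin, set $U=1$ with probability $t$ and $U=Y$ otherwise. We claim that every input law satisfies
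\begin{align}
(1-\lambda)H(Y)-\lambda\Delta\le\log K,\qquad\text{where }\Delta=I(X_1;X_2)-I(X_1;X_2|U).\label{eq:claim}
\end{align}

Let $P$ be the law of $(X_1,X_2,Y,U)$ under the given inputs, and let $P^*$ be its law under DSBS$(p_\lambda)$ inputs. The support of $P^*$ contains that of $P$. With $L=\log(2+2^\lambda)$, the probability $P^*(x_1,x_2)$ is $2^{-L}$ if $x_1=x_2$ and $t2^{-L}$ otherwise. Under $P^*$, the input pair is therefore uniform given $U=1$, and it is constant given any other value of $U$. So the inputs are independent given $U$, and on the support of $P^*$ we have
\begin{align}
\frac{P^*(u|x_1)P^*(u|x_2)}{P^*(u)P^*(u|x_1,x_2)}=\frac{P^*(x_1,x_2)}{P^*(x_1)P^*(x_2)}=4P^*(x_1,x_2).\label{eq:ci}
\end{align}
Put $\delta=D(P_Y\|P_Y^*)$. Since $P_Y^*=2^{-L}(1,2^\lambda,1)$, we have
\begin{align}
H(Y)=L-\lambda\theta-\delta.\label{eq:HY}
\end{align}
With expectations taken under $P$, we also have
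\begin{align}
\Delta&=H(U)+H(U|X_1X_2)-H(U|X_1)-H(U|X_2)\nonumber\\
&\stackrel{(a)}{\ge}\mathbb{E}\big[\log\big(4P^*(X_1,X_2)\big)\big]-D(P_U\|P_U^*)\nonumber\\
&\stackrel{(b)}{\ge}2-L-(1-\lambda)\theta-(1-t)\delta.\label{eq:Delta}
\end{align}
Step $(a)$ uses \eqref{eq:ci}, the bounds $H(U|X_i)\le-\mathbb{E}[\log P^*(U|X_i)]$, and the fact that $P$ and $P^*$ share the channel from the inputs to $U$. Step $(b)$ uses the joint convexity of relative entropy: $P_U$ and $P_U^*$ arise from $P_Y$ and $P_Y^*$ by mixing in the same point mass with weight $t$. Now \eqref{eq:HY}, \eqref{eq:Delta} and \eqref{eq:t} give
\[
(1-\lambda)H(Y)-\lambda\Delta\le L-2\lambda-\big(1-\lambda(2-t)\big)\delta\le\log K,
\]
which is \eqref{eq:claim}.

Apply \eqref{eq:claim} given each value of $Q$ and average. Since $I(X_1X_2;Y|Q)=H(Y|Q)$, the average of the fourth and fifth terms of \eqref{eq:SKup} with weights $1-\lambda$ and $\lambda$ is at most $\lambda s+\log K$. By \eqref{eq:opt}, we obtain $\overline R\le R^\star$.
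\end{proof}

\section{Conclusion}

The capacity of the two-relay diamond network with bit-pipes and a binary adder MAC follows from a second-moment count and one convolution inequality. The induction for that inequality closes because it bounds the two outer slices of a convolution and the sum of all three, so the middle slice never has to be bounded alone. For the same channel, an erasure-type auxiliary variable shows that the single-letter upper bound of \cite{SK} is tight without a generalization of Mrs.\ Gerber's lemma.

\begin{thebibliography}{13}

\bibitem{Schein}
B.~Schein, ``Distributed coordination in network information theory,'' Ph.D. dissertation, MIT, 2001.

\bibitem{TK}
D.~Traskov and G.~Kramer, ``Reliable communication in networks with multi-access interference,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.

\bibitem{KL}
W.~Kang and N.~Liu, ``The Gaussian multiple access diamond channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011. Extended version with W.~Chong: arXiv:1104.3300.

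\bibitem{Ozarow}
L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, 1980.

\bibitem{SK14}
S.~Saeedi Bidokhti and G.~Kramer, ``Capacity bounds for a class of diamond networks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014; arXiv:1401.6135.

\bibitem{SK}
S.~Saeedi Bidokhti and G.~Kramer, ``Capacity bounds for diamond networks with an orthogonal broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. Statement numbers refer to arXiv:1510.00994v1.

\bibitem{HW}
A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~44--53, 1989.

\bibitem{GK}
A.~Gohari and G.~Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.

\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

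\bibitem{AP}
G.~Ajjanagadde and Y.~Polyanskiy, ``Adder MAC and estimates for R\'enyi entropy,'' in \emph{Proc. 53rd Allerton Conf. Commun., Control, Comput.}, 2015.

\bibitem{BIMP}
D.~Beltran, P.~Ivanisvili, J.~Madrid, and L.~Patil, ``Optimal Young's convolution inequality and its reverse form on the hypercube,'' arXiv:2507.06115, 2025.

\bibitem{KO}
A.~Karatsuba and Yu.~Ofman, ``Multiplication of multidigit numbers on automata,'' \emph{Soviet Physics Doklady}, vol.~7, 1963.

\bibitem{EM}
A.~El Gamal and E.~C. van der Meulen, ``A proof of Marton's coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\end{thebibliography}

\end{document}
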